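# A Short Proof of the Edgeworth Expansions for the Robbins–Monro Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the Robbins–Monro recursion $X_{n+1}=X_n-\frac an(f(X_n)-V_n)$ with i.i.d. errors and a quasi-linear regression function $f$ that is smooth at its zero $\vartheta$. Under moment and step length conditions, which include $af'(\vartheta)>1$ or $af'(\vartheta)>3/2$, Dippon gave Edgeworth expansions of $(X_{n+1}-\vartheta)/\sqrt{\operatorname{var}(X_{n+1})}$ with error $o(1/\sqrt n)$ or $o(1/n)$, respectively. We give a short, self-contained proof of both expansions, based on a one-step inequality for characteristic functions. It needs fewer moments, gains a power of $n$ in the remainders, and corrects three coefficients of the published statement. As in that statement, no Cramér condition is imposed.

**Key words:** stochastic approximation, Robbins–Monro procedure, Edgeworth expansion, characteristic function.

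**Mathematics Subject Classification:** 62L20, 60F05.

## 1. INTRODUCTION

This paper gives a direct proof of the two main theorems of Dippon [5]. They concern the procedure of Robbins and Monro [10], which locates the zero $\vartheta$ of a function $f\colon\mathbb R\to\mathbb R$ from observations with errors $V_n$ by means of the recursion

$$X_{n+1}=X_n-\frac an\bigl(f(X_n)-V_n\bigr).\tag{1}$$

Put $\sigma_n^2=\operatorname{var}(X_{n+1})$. Under regularity conditions, $(X_{n+1}-\vartheta)/\sigma_n$ is asymptotically normal if $af'(\vartheta)>1/2$ (Sacks [12]) and satisfies a Berry–Esseen bound if $af'(\vartheta)>1$ (Renz [9]). Dippon [5] added the Edgeworth term of order $1/\sqrt n$ for $af'(\vartheta)>1$, and the term of order $1/n$ for $af'(\vartheta)>3/2$.

Dippon's proof, the only earlier one known to us, extends over three papers. In [3] the process is represented by linear, quadratic and cubic forms in the errors. In [4] Edgeworth expansions are established for sums of such forms, and in [5] they are transferred to the process. More recently, Wang [14] developed expansions for multivariate affine recursions and synchronous Q-learning. Konakov and Mammen [7] proved local limit theorems for errors with smooth densities.

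We use no multilinear forms. Instead, we cut off the nonlinear part of $f$ smoothly, slightly beyond distance $1/\sqrt n$ from $\vartheta$. In one step of the modified recursion, the nonlinearity then acts on the characteristic function as a small, essentially local averaging (Lemma 9). Iterating this one inequality gives both the expansion at low frequencies and the decay at high frequencies. The coefficients come from four linear equations, and both orders are treated together (Theorem 5). Beyond elementary analysis, we quote only Rosenthal's inequality and Esseen's smoothing inequality.

Several ingredients are known. Comparison with a weighted sum of the errors is classical (see Walk [13]), as are recursive inequalities of the type used by Chung [2]. Small remainders are removed by the delta method [6], as in [5]. A smoothly truncated Robbins–Monro process and an iterated perturbation formula appear, for densities, in [7]. The idea that spread-out weights can replace Cramér's condition is used by Albers, Bickel and van Zwet [1].

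**Some Notation.** The standard normal distribution function and density are $\Phi$ and $\phi$, and $\|\cdot\|_p$ is the $L^p$ norm. For a finite signed measure $\nu$ put $\hat\nu(u)=\int e^{iux}\nu(dx)$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if also $y\lesssim x$. The implied constants may depend on the model and on fixed parameters such as $p,R,\alpha,\varepsilon,\theta$, but not on time indices or on the arguments $u,t,x$.

## 2. ASYMPTOTIC EXPANSIONS OF THE ROBBINS–MONRO PROCESS

We work under two conditions.

**Condition 1** (The process). *The sequence $(X_n)$ satisfies (1) with $a>0$ and measurable $f$. The errors $V_n$ are independent copies of a variable $V$ with $EV=0$, $EV^2=\sigma^2>0$, $EV^3=\rho^3$ and $EV^4=\mu^4$. For some $m\ge5$, both $E|V|^m$ and $E|X_1|^m$ are finite.*

**Condition 2** (The regression function). *We have $f(\vartheta)=0$ and $0<K_1\le f(x)/(x-\vartheta)\le K_2<\infty$ for $x\ne\vartheta$. For some $\beta\in(2,4]$ and constants $A,B,C$,*

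$$f(\vartheta+x)=Ax+\tfrac12Bx^2+\tfrac16Cx^3+O(|x|^\beta)\qquad(x\to0).\tag{2}$$

*If $\beta\le3$ we put $C=0$.*

By Taylor's formula, the $\beta$-smoothness assumed in [5] implies (2) with exponent $\min(\beta,4)$, where $A,B,C$ are the derivatives of $f$ at $\vartheta$.

For $\lambda:=aA>1$ define

$$k_{1,2}=-\frac{a^2B\sigma}{2(\lambda-1)\sqrt{2\lambda-1}},\qquad k_{3,1}=\frac{(2\lambda-1)^{3/2}}{3\lambda-2}\frac{\rho^3}{\sigma^3}-\frac{3a^2B\sigma}{\sqrt{2\lambda-1}\,(3\lambda-2)},$$

$$\begin{aligned}k_{4,1}={}&\frac{(2\lambda-1)^2}{4\lambda-3}\Bigl(\frac{\mu^4}{\sigma^4}-3\Bigr)+\frac{36a^4B^2\sigma^2}{(2\lambda-1)(3\lambda-2)(4\lambda-3)}\\&-\frac{12a^2(2\lambda-1)B}{(3\lambda-2)(4\lambda-3)}\frac{\rho^3}{\sigma^2}-\frac{4a^3C\sigma^2}{(2\lambda-1)(4\lambda-3)},\end{aligned}$$

and

$$\begin{aligned}p_1(x)&=-\Bigl(k_{1,2}+\tfrac16k_{3,1}(x^2-1)\Bigr),\\ p_2(x)&=-x\Bigl(\tfrac12k_{1,2}^2+\tfrac1{24}(k_{4,1}+4k_{1,2}k_{3,1})(x^2-3)+\tfrac1{72}k_{3,1}^2(x^4-10x^2+15)\Bigr).\end{aligned}$$

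**Theorem 3.** *Let Conditions 1 and 2 hold with $aA>1$, $aK_1>1/2$ and $m>2/(aA-1)$. Then, uniformly in $x\in\mathbb R$,*

$$P\Bigl(\frac{X_{n+1}-\vartheta}{\sigma_n}\le x\Bigr)=\Phi(x)+\frac{p_1(x)\phi(x)}{\sqrt n}+o\Bigl(\frac1{\sqrt n}\Bigr).$$

**Theorem 4.** *Let Conditions 1 and 2 hold with $aA>3/2$, $aK_1>1/2$, $\beta>3$, $m>8$ and $m>4/(aA-3/2)$. Then, uniformly in $x\in\mathbb R$,*

$$P\Bigl(\frac{X_{n+1}-\vartheta}{\sigma_n}\le x\Bigr)=\Phi(x)+\frac{p_1(x)\phi(x)}{\sqrt n}+\frac{p_2(x)\phi(x)}{n}+o\Bigl(\frac1n\Bigr).$$

Both follow from one quantitative statement.

**Theorem 5.** *Let Conditions 1 and 2 hold with $aA>1$ and $aK_1>1/2$. Put*

$$\gamma=\min\Bigl(aA-\frac12,\ \frac32\Bigr),\qquad\theta_*=\min\Bigl(\frac{\beta-1}2,\ \frac{m\gamma}{m+4}\Bigr).$$

*Then for every $\theta\in(0,\theta_*)$, uniformly in $x\in\mathbb R$,*

$$P\Bigl(\frac{X_{n+1}-\vartheta}{\sigma_n}\le x\Bigr)=\Phi(x)+\frac{p_1(x)\phi(x)}{\sqrt n}+\frac{p_2(x)\phi(x)}{n}+O(n^{-\theta}).\tag{3}$$

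**Remark 6.** (a) *The assumptions.* Theorem 3 of [5] requires $m\ge6$ and $m>2(2aA-1)/(aA-1)$. Theorem 4 of [5] requires $m\ge12$ and $m>3(2aA-1)/(aA-3/2)$. These conditions imply ours, and the assumptions on $aA$, $aK_1$ and $\beta$ are the same. The errors may be lattice variables, $f$ may be discontinuous away from $\vartheta$, and $X_1$ may depend on the errors.

(b) *The coefficients.* The formulas printed in [5] differ from ours in three places:

- $k_{1,2}$ lacks the factor $2$ in the denominator;
- the second term of $k_{3,1}$ lacks the factor $3$;
- $k_{4,1}$ contains $-3(4\lambda^2-1)/(4\lambda-3)$ in place of $-3(2\lambda-1)^2/(4\lambda-3)$.

An expansion determines its polynomials, so the printed values have to be corrected. The third point can be checked directly. For linear $f$, normal errors and $X_1=\vartheta$, the statistic is exactly standard normal, so $k_{4,1}=0$, whereas the printed formula gives $-6(2\lambda-1)/(4\lambda-3)$. Note also that the $B^2$ term of $k_{4,1}$ printed in [5] is the one produced by the corrected $k_{3,1}$ in (8) below.

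## 3. PROOFS

We first couple the process to one with a smooth, localized nonlinearity (Lemmas 7 and 8). Then we study one step of the new process (Lemmas 9 and 10), and finally we iterate (Lemmas 11 and 12). The assumptions of Theorem 5 are in force throughout.

**Normalization.** Put $s=a\sigma/\sqrt{2\lambda-1}$, $Z_n=(X_n-\vartheta)/s$ and $\xi_n=aV_n/s$, and define $r$ by $af(\vartheta+sx)/s=\lambda x+r(x)$. Then

$$Z_{n+1}=\Bigl(1-\frac\lambda n\Bigr)Z_n-\frac{r(Z_n)}n+\frac{\xi_n}n.\tag{4}$$

Let $q(x)=b_2x^2+b_3x^3$ with $b_2=aBs/2$ and $b_3=aCs^2/6$. By Condition 2, $|r(x)|\lesssim x^2$ for all $x$, and $|r(x)-q(x)|\lesssim|x|^\beta$ for $|x|\le1$. The variables $\xi_n$ have characteristic function $\psi$, mean zero and cumulants

$$\kappa_2=2\lambda-1,\qquad\kappa_3=(2\lambda-1)^{3/2}\rho^3/\sigma^3,\qquad\kappa_4=(2\lambda-1)^2(\mu^4/\sigma^4-3).$$

Fix a sufficiently large integer $n_0>aK_2\ge\lambda$ and consider only $n\ge n_0$. Clearly $\|Z_{n_0}\|_m<\infty$. We have

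$$\pi_{j,n}:=\prod_{l=j+1}^n\Bigl(1-\frac\lambda l\Bigr)\asymp\Bigl(\frac jn\Bigr)^\lambda\qquad(n_0-1\le j\le n).$$

Similarly, if nonnegative numbers satisfy $x_{n+1}\le\bigl(1-\frac\alpha n+O(n^{-1-\delta})\bigr)x_n+\frac{y_n}n$ with $\alpha,\delta>0$, then iteration gives

$$x_{n+1}\lesssim n^{-\alpha}\Bigl(x_{n_0}+\sum_{j=n_0}^nj^{\alpha-1}y_j\Bigr).\tag{5}$$

**Lemma 7.** *One can write $Z_n=U_n+D_n$, where $\|U_n\|_p\lesssim n^{-1/2}$ for every $p<\infty$ and $\|D_n\|_{m/2}\lesssim n^{-1}$.*

*Proof.* Rosenthal's inequality [11] states that, for independent centered $\zeta_j$ and $p\ge2$,

$$\Bigl\|\sum\zeta_j\Bigr\|_p\lesssim\Bigl(\sum E\zeta_j^2\Bigr)^{1/2}+\Bigl(\sum E|\zeta_j|^p\Bigr)^{1/p},$$

with a constant depending only on $p$. Since $\pi_{j,n}/j\lesssim1/n$, for i.i.d. centered $\zeta_j$ this yields

$$\Bigl\|\sum_{j=n_0}^n\frac{\pi_{j,n}}j\zeta_j\Bigr\|_p\lesssim n^{-1/2}\|\zeta_1\|_2+n^{1/p-1}\|\zeta_1\|_p\lesssim n^{-1/2}\|\zeta_1\|_p.$$

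Let $L_{n+1}=\sum_{j=n_0}^n\pi_{j,n}\xi_j/j$ be the solution of (4) with $r=0$ and $L_{n_0}=0$. Then $\|L_n\|_m\lesssim n^{-1/2}$.

Split $\xi_j$ into the centered versions of $\xi_j1\{|\xi_j|\le\sqrt n\}$ and $\xi_j1\{|\xi_j|>\sqrt n\}$. The first part has $L^2$ norm $O(1)$ and $L^p$ norm $O(n^{1/2-1/p})$. The second has $L^{m/2}$ norm $O(n^{-1/2})$. Hence $L_n$ has a decomposition of the required kind.

It remains to estimate $S_n=Z_n-L_n$. Write $\lambda Z_n+r(Z_n)=\lambda_nZ_n$ with random $\lambda_n\in[aK_1,aK_2]$. Then

$$S_{n+1}=\Bigl(1-\frac{\lambda_n}n\Bigr)S_n+\frac{(\lambda-\lambda_n)L_n}n=\Bigl(1-\frac\lambda n\Bigr)S_n-\frac{r(Z_n)}n.$$

The first form and (5) with $\alpha=aK_1>1/2$ give $\|S_n\|_m\lesssim n^{-1/2}$, so that $\|r(Z_n)\|_{m/2}\lesssim n^{-1}$. The second form and (5) with $\alpha=\lambda>1$ now give $\|S_n\|_{m/2}\lesssim n^{-1}$. □

**The localized process.** Since $\theta_*<\gamma$, we can fix $\varepsilon\in(0,1/200]$ with $\gamma-12\varepsilon\ge\theta_*$. Choose a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\omega_n=n^{1/2-\varepsilon}$ and $r_n(x)=q(x)\chi(\omega_nx)$, and define

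$$Y_{n_0}=0,\qquad Y_{n+1}=\Bigl(1-\frac\lambda n\Bigr)Y_n-\frac{r_n(Y_n)}n+\frac{\xi_n}n.\tag{6}$$

**Lemma 8.** *For every $\theta\in(0,\theta_*)$ we have $P\bigl(\sqrt n\,|Z_n-Y_n|>n^{-\theta}\bigr)\lesssim n^{-\theta}$.*

*Proof.* Subtract (6) from (4). Since $\sup|r_n'|\lesssim1/\omega_n$, we can apply (5) pathwise and obtain

$$|Z_{n+1}-Y_{n+1}|\lesssim n^{-\lambda}\Bigl(|Z_{n_0}|+\sum_{j=n_0}^nj^{\lambda-1}|(r-r_j)(Z_j)|\Bigr).$$

The difference $(r-r_j)(x)$ is $O(x^2)$ everywhere and $O(|x|^\beta)$ for $\omega_j|x|\le1$. As $|Z_j|\le2\max(|U_j|,|D_j|)$, it follows that

$$|(r-r_j)(Z_j)|\lesssim D_j^2+|U_j|^\beta+U_j^2\,1\{2\omega_j|U_j|>1\}.$$

By Lemma 7 the first term is $O(j^{-2})$ in $L^{m/4}$. The other two are $O(j^{-\beta/2})$ in every $L^p$; for the last one, bound the indicator by a high power of $2\omega_j|U_j|$.

Thus $\sqrt n\,|Z_n-Y_n|$ is at most the sum of two variables. One is $O(n^{-\gamma}\log n)$ in $L^{m/4}$, and the other is $O(n^{-\theta_*}\log n)$ in every $L^p$. By Markov's inequality the probability in question is

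$$\lesssim(n^{\theta-\gamma}\log n)^{m/4}+(n^{\theta-\theta_*}\log n)^p.$$

Since $(\gamma-\theta)m/4>\theta$ and $p$ is arbitrary, the lemma follows. □

**One step.** Let $F_n$ be the law of $Y_n$, and let $T_n$ be the transition operator of (6), so that $F_{n+1}=T_nF_n$. With $u'=(1-\lambda/n)u$, it acts on finite signed measures by

$$\widehat{T_n\nu}(u)=\psi(u/n)\int e^{iu'x}\,e^{-iur_n(x)/n}\,\nu(dx).\tag{7}$$

**Lemma 9.** *Fix $R\ge1$. If $\nu$ has total variation at most $R$ and $|u|\le Rn^{2-2\varepsilon}$, then*

$$\bigl|\widehat{T_n\nu}(u)-\psi(u/n)\hat\nu(u')\bigr|\lesssim|u|\,n^{-2+2\varepsilon}\Bigl(\sup_{|v-u'|\le\sqrt n}|\hat\nu(v)|+n^{-2}\Bigr).$$

*Proof.* Put $\eta=un^{-2+2\varepsilon}$ and $\tilde q(w)=(b_2w^2+b_3w^3/\omega_n)\chi(w)$. Then $ur_n(x)/n=\eta\,\tilde q(\omega_nx)$, and therefore

$$e^{-iur_n(x)/n}=1+\eta\,\Psi(\omega_nx),\qquad\Psi=-i\tilde q\int_0^1e^{-i\tau\eta\tilde q}\,d\tau.$$

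The function $\Psi$ is supported in $[-2,2]$. Since $|\eta|\le R$, each of its derivatives is bounded uniformly in $n$ and $u$. Hence $\Psi(w)=\int e^{ivw}\tilde\Psi(v)\,dv$, where $|\tilde\Psi(v)|\lesssim(1+|v|)^{-p}$ for every $p$. By (7), the difference to be estimated equals

$$\eta\,\psi(u/n)\int\tilde\Psi(v)\,\hat\nu(u'+\omega_nv)\,dv.$$

Split the integral at $|v|=n^\varepsilon$ and use $\omega_nn^\varepsilon=\sqrt n$. □

Next we write down an approximate solution of $F_{n+1}=T_nF_n$. Define $c_1,c_3,c_4,c_2$ by

$$\begin{aligned}(\lambda-1)c_1&=-b_2,&(4\lambda-3)c_4&=\kappa_4-24(b_2c_3+b_3),\\(3\lambda-2)c_3&=\kappa_3-6b_2,&\qquad(2\lambda-2)c_2&=\lambda^2-1-4b_2c_1-2b_2c_3-6b_3.\end{aligned}\tag{8}$$

Substitution shows that $c_1=k_{1,2}$, $c_3=k_{3,1}$ and $c_4=k_{4,1}$. Put

$$\Lambda_n(z)=\frac{c_1z}n+\Bigl(\frac1n+\frac{c_2}{n^2}\Bigr)\frac{z^2}2+\frac{c_3z^3}{6n^2}+\frac{c_4z^4}{24n^3}+\frac{c_4^2z^6}{n^5}.$$

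The last term serves only to ensure decay. Indeed, if $n_0>4|c_2|$, then with $x=c_4t^2/n$,

$$\operatorname{Re}\Lambda_n(it\sqrt n)=-t^2\Bigl(\frac12+\frac{c_2}{2n}-\frac x{24}+x^2\Bigr)\le-\frac{t^2}4.\tag{9}$$

The functions $t\mapsto\exp\Lambda_n(it\sqrt n)$ therefore form a bounded set in the Schwartz space, and so do their inverse Fourier transforms. Consequently $e^{\Lambda_n(iu)}=\hat G_n(u)$ for a real signed measure $G_n$ of total mass one. It satisfies $\int|x|^p\,d|G_n|\lesssim n^{-p/2}$ for all $p\ge0$, and the functions $\Gamma_n(x)=G_n((-\infty,x/\sqrt n\,])$ have uniformly bounded derivatives.

**Lemma 10.** *Fix $R\ge1$. For $|u|\le Rn^{1/2+2\varepsilon}$ we have $|\widehat{T_nG_n}(u)-\hat G_{n+1}(u)|\lesssim|u|\,n^{-3}$.*

*Proof.* Both measures have mass one and a finite first absolute moment, so we may assume that $n$ is large. Put $h=n^{-1/2}$, $t=hu$, $y=it$, $z=iu$ and $z'=iu'$. Write $O_*(h^j)$ for $O\bigl(h^j|t|(1+|t|)^{31}\bigr)$. By the choice of $\varepsilon$, a term $O_*(h)$ tends to zero uniformly in the given range.

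Replacing $e^{-iur_n(x)/n}$ by $1-zq(x)/n$ in (7), with $\nu=G_n$, causes an error of at most

$$\int\Bigl(\frac{u^2q(x)^2}{2n^2}+\frac{|u|}n|q(x)|\,1\{\omega_n|x|>1\}\Bigr)d|G_n|(x)\lesssim|u|\,n^{-3}.$$

Powers of $x$ under the integral correspond to derivatives of $e^{\Lambda_n}$. Thus

$$\widehat{T_nG_n}(u)=\psi(u/n)\,e^{\Lambda_n(z')}\Bigl(1-\frac{zM}n\Bigr)+O(|u|n^{-3}),\tag{10}$$

where

$$M=b_2(\Lambda_n'^2+\Lambda_n'')+b_3(\Lambda_n'^3+3\Lambda_n'\Lambda_n''+\Lambda_n'''),$$

evaluated at $z'$. At this point,

$$\Lambda_n'=hy+h^2(c_1+\tfrac12c_3y^2)+h^3(\cdots),\qquad\Lambda_n''=h^2+h^3c_3y+h^4(\cdots),\qquad\Lambda_n'''=h^4(\cdots),$$

where the dots stand for polynomials in $y$ of degree at most five with bounded coefficients. It follows that

$$n\log\Bigl(1-\frac{zM}n\Bigr)=-hb_2(y+y^3)-h^2\bigl[(2b_2c_1+b_2c_3+3b_3)y^2+(b_2c_3+b_3)y^4\bigr]+O_*(h^3).\tag{11}$$

Since $E|\xi_1|^5<\infty$,

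$$n\log\psi(u/n)=\bigl(\lambda-\tfrac12\bigr)y^2+h\,\frac{\kappa_3y^3}6+h^2\,\frac{\kappa_4y^4}{24}+O_*(h^3).\tag{12}$$

Finally,

$$(n+1)^{-l}-(1-\lambda/n)^jn^{-l}=(j\lambda-l)n^{-l-1}+O(n^{-l-2}),$$

and for $(j,l)=(2,1)$ the remainder is $(1-\lambda^2)n^{-3}+O(n^{-4})$. Applied to each monomial of $\Lambda_n$, this gives

$$\begin{aligned}n\bigl(\Lambda_{n+1}(z)-\Lambda_n(z')\bigr)={}&\bigl(\lambda-\tfrac12\bigr)y^2+h\Bigl[(\lambda-1)c_1y+(3\lambda-2)\frac{c_3y^3}6\Bigr]\\&+h^2\Bigl[\bigl(1-\lambda^2+(2\lambda-2)c_2\bigr)\frac{y^2}2+(4\lambda-3)\frac{c_4y^4}{24}\Bigr]+O_*(h^3).\end{aligned}\tag{13}$$

Equations (8) say exactly that (13) is the sum of (11) and (12), up to $O_*(h^3)$. So the main term in (10) equals $\hat G_{n+1}(u)\exp(O_*(h^5))$. By (9), it differs from $\hat G_{n+1}(u)$ by $O(h^5|t|)=O(|u|n^{-3})$. □

**Iteration.** Given $n$ and $u$, put $u_j=\pi_{j,n}u$. Then $u_n=u$ and $u_{j-1}=(1-\lambda/j)u_j$.

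**Lemma 11** (Low frequencies). *For $|u|\le n^{1/2+2\varepsilon}$ we have $|\hat F_n(u)-\hat G_n(u)|\lesssim|u|\,n^{-1/2-\gamma}\log n$.*

*Proof.* Put $e_n=\hat F_n-\hat G_n$. Call $\alpha\in[0,2]$ admissible if, for every $R$, we have $|e_n(u)|\lesssim n^{-\alpha}$ on $|u|\le Rn^{1/2+2\varepsilon}$. Clearly $0$ is admissible.

Let $\alpha$ be admissible and let $|u|\lesssim n^{1/2+2\varepsilon}$. Then $|u_j|\lesssim|u|(j/n)^\lambda\lesssim j^{1/2+2\varepsilon}$. Lemma 9 for $\nu=F_j-G_j$ and Lemma 10 yield

$$|e_{j+1}(u_j)|\le|e_j(u_{j-1})|+O\bigl(|u|(j/n)^\lambda(j^{-2+2\varepsilon-\alpha}+j^{-3})\bigr).$$

Also $|e_{n_0}(u_{n_0-1})|\lesssim|u_{n_0-1}|\lesssim|u|n^{-\lambda}$. Summation over $n_0\le j\le n$ gives

$$|e_{n+1}(u)|\lesssim|u|\,n^{-1/2}\bigl(n^{-\gamma}+n^{-\alpha-1/2+2\varepsilon}\bigr)\log n.\tag{14}$$

Hence $\min(\gamma-3\varepsilon,\ \alpha+\frac12-5\varepsilon)$ is admissible. After finitely many steps we reach $\alpha=\gamma-3\varepsilon$, and then (14) is the assertion. □

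**Lemma 12** (High frequencies). *For $n^{1/2+2\varepsilon}\le|u|\le n^{2-12\varepsilon}$ we have $|\hat F_n(u)|\lesssim n^{-2}$.*

*Proof.* Now call $\alpha$ admissible if, for every $R$, we have $|\hat F_n(u)|\lesssim n^{-\alpha}$ on $R^{-1}n^{1/2+2\varepsilon}\le|u|\le Rn^{2-12\varepsilon}$. Again $0$ is admissible. It suffices to show that if $\alpha\in[0,2]$ is admissible, then so is $\alpha+\varepsilon$.

Take $u$ in such a range, with $n$ large, and put $\ell=\lceil n^\varepsilon(n^2/|u|)^{2/3}\rceil$. Then

$$\ell\lesssim n^{1-\varepsilon/3},\qquad\ell|u|/n^2\lesssim n^{-3\varepsilon},\qquad\ell^3u^2/n^4\ge n^{3\varepsilon}.$$

For $n-2\ell<j\le n$ we have $|u_j|\asymp|u|$, and $|v|\asymp|u|$ whenever $|v-u_{j-1}|\le\sqrt j$. Applying Lemma 9 to these last $2\ell$ steps, and writing $\tau_j=u_j/j$, we get

$$|\hat F_{n+1}(u)|\le\prod_{n-2\ell<j\le n}|\psi(\tau_j)|+O\bigl(\ell|u|n^{-2+2\varepsilon-\alpha}\bigr).$$

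The last term is $O(n^{-\alpha-\varepsilon})$.

To bound the product, consider

$$g(x)=1-|\psi(x)|^2=2E\sin^2\bigl(x(\xi_1-\xi_2)/2\bigr).$$

We have $|\psi|\le e^{-g/2}$ and $g(x-y)\le2g(x)+2g(y)$. Moreover, $g(x)\sim\kappa_2x^2$ as $x\to0$, and $\kappa_2>1$. Therefore

$$|\psi(x)\psi(y)|\le e^{-g(x-y)/4}\le e^{-(x-y)^2/8}$$

whenever $|x-y|$ is small enough, however large $x$ and $y$ are. Since $\lambda>1$, the increments

$$\tau_{j+1}-\tau_j=\frac{\lambda-1}{j+1-\lambda}\,\tau_j$$

all have the same sign, and their size is $\asymp|u|/n^2$. So $|\tau_{j+\ell}-\tau_j|\asymp\ell|u|/n^2\to0$. Grouping the factors into the $\ell$ pairs $(j,j+\ell)$, we find that the product is at most $\exp(-c\ell^3u^2/n^4)\le\exp(-cn^{3\varepsilon})$ for some $c>0$. □

*Proof of Theorem 5.* We use Esseen's smoothing inequality [8, Chap. V, §1]. Let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. Then for all $T>0$, with an absolute constant,

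$$\sup|F-G|\lesssim\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac{\sup|G'|}T,$$

where the hats denote Fourier–Stieltjes transforms.

Apply this to the distribution function of $\sqrt n\,Y_n$ and to $\Gamma_n$, with $T=n^{3/2-12\varepsilon}$. Lemma 11 covers $|t|\le n^{2\varepsilon}$, and Lemma 12 together with (9) covers the remaining range. The resulting bound is $O(n^{12\varepsilon-\gamma})=O(n^{-\theta_*})$.

Put $W_n=\sqrt n\,Z_n$. Since the derivatives $\Gamma_n'$ are uniformly bounded, Lemma 8 gives

$$\sup_x|P(W_n\le x)-\Gamma_n(x)|\lesssim n^{-\theta}\qquad\text{for every }\theta\in(0,\theta_*).\tag{15}$$

This also determines the variance. Fix $\theta$ and choose $\delta>0$ with $\theta+2\delta<\theta_*$. Integration by parts and (15) show that the first two moments of $W_n$ and of $\Gamma_n$, restricted to $[-n^\delta,n^\delta]$, differ by $O(n^{-\theta})$. The tails of $\Gamma_n$ contribute less than any power of $1/n$. For the tails of $W_n$, Lemma 7 gives

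$$\begin{aligned}E\bigl[W_n^2\,1\{|W_n|>n^\delta\}\bigr]&\le4E\bigl[nU_n^2\,1\{2\sqrt n|U_n|>n^\delta\}\bigr]+4E\bigl[nD_n^2\,1\{2\sqrt n|D_n|>1\}\bigr]\\&\lesssim n^{-m/4},\end{aligned}$$

and $m/4\ge\theta_*$. The second cumulant of $\Gamma_n$ is $1+c_2/n$. Hence

$$v_n^2:=\operatorname{var}(W_{n+1})=1+\frac{c_2}{n+1}+O(n^{-\theta}).$$

Now $(X_{n+1}-\vartheta)/\sigma_n=W_{n+1}/v_n$. By (15), its distribution function is $\Gamma_{n+1}(v_nx)+O(n^{-\theta})$. With $y=it$, the transform of $x\mapsto\Gamma_{n+1}(v_nx)$ is $\exp(-t^2/2+Q_n)$, where, since $\theta<3/2$,

$$Q_n=\frac1{\sqrt n}\Bigl(c_1y+\frac{c_3y^3}6\Bigr)+\frac{c_4y^4}{24n}+O\bigl(n^{-\theta}(|t|+t^6)\bigr).$$

For large $n$ this transform is bounded in modulus by $e^{-t^2/5}$, by (9). Using $|e^Q-1-Q-Q^2/2|\le|Q|^3\max(1,|e^Q|)$, we see that it equals

$$e^{-t^2/2}\Bigl[1+\frac1{\sqrt n}\Bigl(c_1y+\frac{c_3y^3}6\Bigr)+\frac1n\Bigl(\frac{c_1^2y^2}2+\frac{(c_4+4c_1c_3)y^4}{24}+\frac{c_3^2y^6}{72}\Bigr)\Bigr]+O\bigl(n^{-\theta}|t|e^{-t^2/6}\bigr).$$

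The function $y^je^{-t^2/2}$ is the Fourier–Stieltjes transform of $-H_{j-1}\phi$, where $H_j$ is the $j$th Hermite polynomial. So the main term is the transform of $\Phi+n^{-1/2}p_1\phi+n^{-1}p_2\phi$. The remainder divided by $|t|$ has integral $O(n^{-\theta})$, and Fourier inversion yields (3). □

*Proof of Theorems 3 and 4.* Under the assumptions of Theorem 3 we have $\beta>2$ and $m(\gamma-\frac12)>2$, that is, $\theta_*>1/2$. Under those of Theorem 4 we have $\beta>3$ and $m(\gamma-1)>4$, that is, $\theta_*>1$. Apply Theorem 5 with $\theta\in(1/2,\theta_*)$ or $\theta\in(1,\theta_*)$, respectively. □
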